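# Conduction Delays and the Neural Field Limit of Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives a neural field equation from finite, noise-free networks of spiking neurons with instantaneous synapses. We assume that the membrane time $\varepsilon$ is short compared with the conduction delays, and that each neuron has about $K$ inputs of strength $O(1/K)$. For $N$ neurons placed and wired at random in a tissue of dimension at least two, with $K\gg\log(N/\varepsilon)$, the equation holds in the limit for every spike pattern of bounded local frequency. For quadratic integrate-and-fire neurons above threshold and a smooth connectivity kernel, its worst-case residual is, up to a logarithm, of order $\varepsilon^{1/2}+K^{-1/2}$ in dimension two and $\varepsilon+K^{-1/2}$ in dimension three. In dimension one the equation fails, and a stable traveling wave can violate it. We also derive Hebb's rule from spike-timing-dependent plasticity with a smooth window, in fully connected networks above threshold whose frequencies are bounded and continuously spread.

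## 1 Introduction

A neural field describes a tissue by one variable, the firing frequency $\omega(t,x)$. With instantaneous synapses and conduction delays $\tau(x,y)$, its equation is

$$\omega(t,x)=F\Big(J(t,x)+\int T(x,y)\,\omega\big(t-\tau(x,y),y\big)\,\mu(dy)\Big).\tag{1}$$

Here $\mu$ is the distribution of neurons, $T$ the connectivity, $J$ the external current, and $F$ the frequency of a neuron under constant current. A spiking network has many more variables, and it is not clear when the timing of its spikes may be forgotten.

Gosselin, Lotz and Wambst [1] seek a closed equation for frequencies in a network of quadratic integrate-and-fire (QIF) neurons with distance-dependent delays. They replace each spike train by its frequency, on the grounds that interspike intervals are short, and build a field theory on the result. This first step is not automatic. A neuron is as fast as its inputs and may lock to them.

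On the side of field equations, models of this type go back to Wilson, Cowan and Amari (see the review [2]). The classical derivation requires slow synapses [3]. A rigorous limit is known for Hawkes processes [4], where a random firing rate is part of the microscopic model. Other mean-field limits give equations for probability laws [5, 6, 7], or retain a variable measuring synchrony [8, 9, 10].

Two lines of work are closest to ours. For a homogeneous noisy integrate-and-fire population with one long delay, the frequency follows a discrete rate map in certain regimes [11, 12]. There, diffusion erases the phases of the neurons. In a homogeneous noisy population, a distribution of delays also acts like a synaptic filter [13].

On the side of individual neurons, delays are known to support locked states [14] and polychronous patterns, in which staggered spikes arrive together [15]. When delays are determined by positions, the filter argument is therefore insufficient, because emission times can compensate for them.

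We determine how much compensation is possible. For an arbitrary QIF network, the error of the frequency equation is bounded above and below by norms of the matrix $(w_{ij}e^{-\mathrm i\xi\tau_{ij}})$. For a random tissue of dimension $d$, these norms decay like $|\xi|^{-(d-1)/2}$, down to a finite-size floor. Equation (1) thus holds for $d\ge2$ and fails for $d=1$. To our knowledge, this is the first derivation of a closed neural field equation for frequencies that uses neither dynamical noise, slow synapses, nor an assumption of asynchrony.

The matrix above appears in the study of phase oscillators [16]. The way we use it is analogous to velocity averaging in kinetic theory [17]. Our change of variable for pulses is the one used for Sturm–Liouville operators with singular potentials [18].

The paper is organised as follows. Section 2 presents the model. Section 3 treats arbitrary networks, and Section 4 treats networks in space. Section 5 extends the limit to other neurons, to long times and to plastic synapses. Section 6 concludes. The proofs are in the appendices.

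## 2 Individual dynamics

We consider $N$ neurons with delays $0<\tau_{ij}\le1$ and weights $w_{ij}$ of either sign, with $w_{ii}=0$. The row and column sums of $|w_{ij}|$ are at most $W$, and $|J_i(t)|\le B$. Let $0<\varepsilon\le1$. If neuron $i$ fires at times $\theta^{(i)}_n$, its spike train is the measure $s_i=\varepsilon\sum_n\delta_{\theta_n^{(i)}}$. For $t>0$,

$$\varepsilon\dot X_i=X_i^2+J_i(t)+u_i,\qquad u_i=(\mathcal Ws)_i:=\sum_jw_{ij}\,s_j(\cdot-\tau_{ij}).\tag{2}$$

An arriving spike thus makes $X_i$ jump by $w_{ij}$. The neuron fires when $X_i$ reaches $+\infty$, and restarts from $-\infty$. A pulse arriving at that instant has no effect. The gain function is $F(I)=\sqrt{I_+}/\pi$.

Initial data consist of the potentials at time $0$ and the *history*, that is, the spike trains for $t\le0$. A solution is *$m$-bounded* if no neuron fires more than $m$ times in an interval of length $\varepsilon$. Appendix 1.1 shows that such a bound on the history implies one for all times, with $m$ independent of $N$ and $\varepsilon$.

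We fix $L\ge1$ and write
$$\|f\|_p^p=\frac1N\sum_i\int_0^L|f_i|^p\,dt,\qquad \chi_\varepsilon(t)=\varepsilon^{-1}\chi(t/\varepsilon),\qquad\varphi(t)=(1-|t|)_+.$$
Constants $c,C$ never depend on $N$, on $\varepsilon$, or on the particular solution.

## 3 Equation for frequencies in an arbitrary network

### 3.1 Principle

At temporal frequency $\xi$, the network acts through the matrix $M(\xi)=(w_{ij}e^{-\mathrm i\xi\tau_{ij}})$. Spike timing is carried by frequencies of order $1/\varepsilon$. Much slower inputs are followed adiabatically, and much faster ones are integrated out. This leads us to define the *resonance* of the network, using the Euclidean operator norm:

$$\rho=\varepsilon+\sup_{\xi\ne0}\ \min\big(\varepsilon|\xi|,\,(\varepsilon|\xi|)^{-1/4}\big)\,\|M(\xi)\|.\tag{3}$$

### 3.2 Upper bound

The measured frequencies $\varphi_\varepsilon*s_j$ give the currents $I=J+\mathcal W(\varphi_\varepsilon*s)$. The residual of the frequency equation is

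$$\mathcal E=\frac1N\sum_i\ \sup_{0\le t\le L}\Big|s_i(0,t]-\int_0^tF(I_i)\,dt'\Big|.\tag{4}$$

**Theorem 1.** *Let the $J_i$ be $B$-Lipschitz. Every $m$-bounded solution of (2) satisfies $\mathcal E\le C\rho^{1/3}$. If $I_i\ge\eta$ on $[0,L]$ for all $i$, with $0<\eta\le1$, then $\mathcal E\le C\rho/\eta$. Here $C=C(B,W,m,L)$.*

*The same bounds hold for the $L^1$ norm on $[2,L-1]$ of $I-J-\varphi_\varepsilon*\mathcal WF(I)$.*

The last assertion is a closed equation for the currents. Since any time can be taken as initial time, the bounds hold on every later interval with the same constant.

### 3.3 Locked solutions

For the converse, set

$$\gamma(\xi)=\frac1N\max\big\{|\langle a,M(\xi)b\rangle|:\ |a_i|,|b_j|\le1\big\}.\tag{5}$$

**Theorem 2.** *For every network and every $\omega>0$, there are constant currents $|J_i|\le(\pi\omega+W)^2$ and a solution of (2) in which every neuron fires with period $\varepsilon/\omega$, such that*
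$$\frac1N\sum_i\Big|\omega-F\Big(J_i+\omega\sum_jw_{ij}\Big)\Big|\ \ge\ \frac18\min\Big(\frac1{2\pi^2},\frac\omega W\Big)\,\gamma(2\pi\omega/\varepsilon).$$
*If $\omega\ge W$ is an integer, this solution has $I_i\ge1$ and $\mathcal E\ge\gamma(2\pi\omega/\varepsilon)/32\pi^2$.*

For dense networks, with $|w_{ij}|\le W/N$, we have $\|M\|^4\le W^3\gamma$ (Appendix 2.2). If $\varepsilon\to0$ while $\rho$ stays bounded away from zero, then so does $\gamma(2\pi\omega/\varepsilon)$ for some $\omega$ in a compact subset of $(0,\infty)$. For such networks, $\rho\to0$ is therefore necessary and sufficient for the frequency equation to hold for all currents and initial data.

## 4 Neurons in a tissue

### 4.1 Assumptions

The tissue is a compact metric space $(\mathcal Z,\tau)$ of diameter at most $1$, with an atomless probability measure $\mu$. The positions $Z_i$ are independent with law $\mu$. Independently, $A_{ij}$ for $i\neq j$ are independent Bernoulli variables of mean $K/N$, and $A_{ii}=0$. We set

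$$\tau_{ij}=\tau(Z_i,Z_j),\qquad w_{ij}=A_{ij}\,T(Z_i,Z_j)/K,\qquad \ell=\log(N/\varepsilon).\tag{6}$$

Constants do not depend on $K$. Let $\kappa(\xi)$ be the norm on $L^2(\mu)$ of the operator with kernel $e^{-\mathrm i\xi\tau(x,y)}$. Its discrete versions are
$$S(\xi)=(A_{ij}e^{-\mathrm i\xi\tau_{ij}}/K),\qquad S^0(\xi)=(1_{i\ne j}\,e^{-\mathrm i\xi\tau_{ij}}/N).$$

**Proposition.** *Let $C\ell\le K\le N$. With probability $1-O(N^{-2})$, the row and column sums of $S(0)$ are at most $2$, and for all $|\xi|\le N^2/\varepsilon$,*

$$\|S(\xi)-S^0(\xi)\|\le C\sqrt{\ell/K},\qquad \|S^0(\xi)\|\le C\big(\kappa(\xi)+\sqrt{\ell/N}\big).\tag{7}$$

*If $\mu$ has a bounded density in $\mathbb R^d$ and $\tau=|x-y|$, then $\kappa(\xi)\le C(1+|\xi|)^{-(d-1)/2}$. For a bounded density on a closed Riemannian manifold of dimension at least two, with geodesic delays, $\kappa(\xi)\to0$ as $|\xi|\to\infty$.*

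### 4.2 The role of dimension

For quantitative bounds we take kernels of the form

$$T(x,y)=\int a_\sigma(x)\,b_\sigma(y)\,\varpi(d\sigma),\qquad |a_\sigma|,|b_\sigma|\le1,\tag{8}$$

with $\varpi$ a finite measure. By Fourier inversion, this includes smooth kernels and exponentially decaying kernels $e^{-c|x-y|}$. One may multiply them by any bounded function of $y$, such as a sign distinguishing excitation from inhibition.

**Theorem 3.** *Let $\mu$ have a bounded density in $\mathbb R^d$, let $\tau=|x-y|$, and assume (6), (8) and $K\ge C\ell$. Put*
$$\delta=\varepsilon^{1/2}+\sqrt{\ell/K}\quad(d=2),\qquad\delta=\varepsilon+\sqrt{\ell/K}\quad(d\ge3).$$

*(a) If $d\ge2$, then $\rho\le C\delta$ with probability $1-O(N^{-2})$.*

*(b) Let $d\ge2$. Let $\omega$ be bounded, and Lipschitz in $t$ on $[-2,0]$ and on $(0,L]$, uniformly in $x$. Suppose that on $(0,L]$ it solves (1) and has a positive lower bound. Take $J_i=J(\cdot,Z_i)$. With probability $1-O(N^{-2})$, every solution of (2) whose history obeys $|s_i(t,0]-\int_t^0\omega(\cdot,Z_i)|\le m\varepsilon$ on $[-2,0]$ satisfies*
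$$\frac1N\sum_i\ \sup_{0\le t\le L}\Big|s_i(0,t]-\int_0^t\omega(t',Z_i)\,dt'\Big|\le C\delta.$$

*(c) Let $d\ge1$. Suppose that the density is smooth and positive near two distinct points $x_0,y_0$, and that $T$ is smooth and nonzero near $(x_0,y_0)$. Then, for large $|\xi|$,*
$$\mathbb E\,\gamma(\xi)\ge c\big(|\xi|^{-(d-1)/2}+K^{-1/2}\big).$$

Together with Theorems 1 and 2, parts (a) and (c) determine the worst-case residual above threshold in dimensions two and three, up to the factor $\sqrt\ell$. The worst case is taken over currents and initial data, and the lower bound holds in expectation. In dimension one the residual does not vanish.

In dimension three with $K\ge\ell/\varepsilon^2$, part (b) predicts the spike count of the average neuron to within a bounded number of spikes, out of about $1/\varepsilon$. This is true whatever the initial phases.

### 4.3 Stable traveling waves in dimension one

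Theorem 2 tunes the current of each neuron. In dimension one the failure also occurs with a uniform current, and it can be stable.

Place the neurons at $Z_i=i/N$ on the circle $\mathbb R/\mathbb Z$, with delays equal to distances. Let $w_{ij}=T(Z_i-Z_j)/N$ for $i\ne j$, where $T$ is continuous, $-1\le T\le0$, and $T$ is not identically zero on $[0,\frac12]$.

**Theorem 4.** *Let $1/\varepsilon=n+\frac14$, where $n\le N/4$ is a sufficiently large integer. For some constant current $J$ common to all neurons, the wave $\theta^{(i)}_k=\varepsilon(k+nZ_i)$ solves (2). Its frequency is $1$, but*
$$F\Big(J+\int T\Big)\le1-c,\qquad c=c(T)>0.$$

*If $T$ has compact support in $(0,\frac12)$, there is $\Delta_0(T)>0$ with the following property for $\Delta\le\Delta_0$. If the spikes of the history, and the first spike of each neuron after time $0$, are displaced by at most $\varepsilon\Delta$, then so are all later spikes.*

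This wave travels at nearly the conduction velocity, so pulses from upstream arrive in a short volley. In higher dimension, such a volley comes only from a thin region behind the neuron.

## 5 Some extensions

In this section $\varepsilon$ and $K$ depend on $N$, the tissue is as in Section 4.1, and

$$N\to\infty,\qquad\varepsilon\to0,\qquad K/\ell\to\infty,\qquad\lim_{|\xi|\to\infty}\kappa(\xi)=0.\tag{9}$$

### 5.1 Other neurons

Let $Q(t,\sigma)=\varepsilon^{-1}(J\,dt+u)(t,t+\varepsilon\sigma]$ be the charge received by a neuron. We say that a neuron model *has the continuous gain function $F$* if, for all $B',\eta>0$, there are $\Lambda,\eta'>0$ with the following property. Whenever $|I|\le B'$ and $|Q(t,\sigma)-I\sigma|\le\eta'$ for $0\le\sigma\le\Lambda$, the number of spikes in $(t,t+\varepsilon\Lambda]$ is within $\eta\Lambda$ of $F(I)\Lambda$, whatever the state at time $t$.

Appendix 4.2 checks this for (2), and for the leaky, quadratic and exponential models with finite threshold and potentials bounded below. Silent neurons are allowed.

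Give each neuron a label $\zeta_i$ in a fixed compact metric space, such that its position is a continuous function of its label. The current is $J(t,\zeta_i)$, and a pulse arriving at time $t$ has weight $A_{ij}T(t,\zeta_i,\zeta_j)/K$, with $J$ and $T$ continuous. The labels may depend on the network and on the solution itself.

**Theorem 5.** *Assume (9), and let the neuron model have the continuous gain function $F$. Almost surely, the following holds for every $m$ and every sequence of $m$-bounded solutions. If along a subsequence*
$$\frac1N\sum_i\delta_{\zeta_i}\to\Pi,\qquad\frac1N\sum_is_i\otimes\delta_{\zeta_i}\to\nu$$
*weakly on bounded time intervals, then $\nu=\omega(t,\zeta)\,dt\,\Pi(d\zeta)$ with $0\le\omega\le m$. Moreover, $\omega$ solves (1) almost everywhere on $(0,L)$, with $(\zeta,\Pi)$ in place of $(x,\mu)$.*

The equation of [1] has a further factor $1/\omega(t,x)$ in the input. For (2), this factor is absent. It does appear for an excitatory network in which each interspike interval equals $\varepsilon\pi/\sqrt{J+q}$, where $J>0$ is constant and $q$ is the synaptic charge received during the preceding interval. Theorem 5 then yields
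$$\omega^{-1}=\pi\Big(J+\omega^{-1}\!\int T\,\omega(t-\tau,y)\,\mu(dy)\Big)^{-1/2}.$$

### 5.2 Including slow dynamics of the connectivity

Let $P_i=p*s_i$ be an activity trace, with $p$ Lipschitz and supported in $[0,1]$. Suppose that the synaptic variables solve a differential equation with Lipschitz right-hand side, driven by $P_i(t)$, $P_j(t-\tau_{ij})$, $Z_i$ and $Z_j$. Suppose also that their initial values are continuous functions of the positions.

For $m$-bounded solutions, the traces lie in a fixed compact set of continuous functions. The weights are continuous functions of the labels $\zeta_i=(Z_i,P_i)$, so Theorem 5 applies. Testing $P_i=p*s_i$ against continuous functions of the label gives $P=p*\omega$ in the limit. We obtain (1) coupled to the same synaptic equation.

### 5.3 Long times and static equilibrium

Let the labels be the positions, and let $J$ and $T$ be independent of time. Define the macroscopic state at time $t$ as the measure $\frac1N\sum_is_i\otimes\delta_{Z_i}$ on $[t-1,t]$, shifted to $[-1,0]$. We use the bounded-Lipschitz distance between states.

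**Corollary.** *Under the assumptions of Theorem 5, let $\mathcal A$ be a set of states. Suppose that the solutions of (1) that are bounded by $m$ and start at distance at most $r_0$ from $\mathcal A$ converge to $\mathcal A$ uniformly. Then for each $0<r<r_0$ there is $t_1$ such that, almost surely for large $N$, every $m$-bounded network solution starting within $r_0$ of $\mathcal A$ stays within $r$ of $\mathcal A$ for all $t\ge t_1$.*

For example, take QIF neurons with $T\ge0$ and $\min J>0$. The right-hand side of (1) contracts the distance $\sup|\log(\omega/\omega')|$ by a factor $\frac12$. There is thus a unique bounded static solution, and it attracts all solutions bounded by $m$ uniformly. At any coupling strength, the macroscopic state of the finite network approaches this equilibrium and stays near it forever.

### 5.4 Plasticity depending on spike timing

Take QIF neurons, $K=N$, and weights $T_{ij}(t)/N$. Let $T^0$ be continuous and let $\Gamma$ be smooth with compact support. Each $T_{ij}$ relaxes to $T^0(Z_i,Z_j)$ at unit rate. A spike of $i$ at time $\theta$ and an arrival from $j$ at time $\theta'$ together add $\varepsilon\Gamma((\theta-\theta')/\varepsilon)$ to $T_{ij}$, just after the later of the two times.

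Such rules are usually averaged by assuming Poisson firing [19]. The corresponding Hebbian rule is

$$\partial_tT=T^0-T+\Big(\int\Gamma\Big)\,\omega(t,x)\,\omega(t-\tau(x,y),y).\tag{10}$$

**Theorem 6.** *Assume (9). Let $(\omega,T)$ solve (1) and (10) on $(0,L+1]$, with $T(0)=T^0$. Let $\omega$ be continuous and positive on $[-2,L+1]\times\mathcal Z$, and uniformly Lipschitz in $t$. Suppose that for $t\in[0,L]$, every $x$, both signs, and every interval $V$,*

$$\mu\{y:\ \omega(t\pm\tau(x,y),y)\in V\}\le C|V|.\tag{11}$$

*Start the network with $T_{ij}=T^0(Z_i,Z_j)$ and arbitrary potentials, and take $J_i=J(\cdot,Z_i)$. Let the history on $[-2,0]$ consist of the integer crossings of phases with $\varepsilon\dot\vartheta_i=\omega(t,Z_i)$ and arbitrary offsets. Then almost surely, for every sequence of $m$-bounded solutions and every $t\in[0,L]$,*
$$\frac1N\sum_i\Big|s_i(0,t]-\int_0^t\omega(\cdot,Z_i)\Big|+\frac1{N^2}\sum_{i\ne j}|T_{ij}(t)-T(t,Z_i,Z_j)|\to0.$$

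For a bounded density on a convex Euclidean domain, (11) holds if $\omega$ is $C^1$ with $\partial_{x_1}\omega\ge|\partial_t\omega|+c$. Any such positive $\omega$ is a solution for a suitable current.

Equations (1) and (10) do not describe every solution of this network. If $\int\Gamma(\sigma)\cos2\pi\sigma\,d\sigma<0$, Appendix 5.3 constructs periodic solutions, in any dimension, that violate (1) by a fixed amount. All their neurons share one frequency, and their weights depend on arrival phases, as in polychronization [15].

## 6 Conclusion

When delays are long compared with the membrane time, the geometry of the tissue decides whether frequencies obey a closed equation. With static or slowly varying random connections, they do in dimension two and higher. In dimension one, spike timing can change frequencies at leading order, and timing-dependent plasticity can produce the same effect in any dimension.

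These results concern long delays and weights of order $1/K$. They do not cover balanced networks with weights of order $K^{-1/2}$, or the field-theoretic corrections proposed in [1]. We have not constructed stable waves of (1) in dimension two or higher. The Corollary transfers to the network any such wave that satisfies its stability hypothesis.

## Appendix 1. Proof of Theorem 1

### 1.1 Bound on the number of spikes

Measure time in units of $\varepsilon$. Between consecutive spikes at distance $P$, write $X=-y'/y$. Then $y$ vanishes at both ends and $-y''=qy$, where the measure $q$ is the total input. If $|q|$ denotes its total variation on this interval,
$$\int y'^2=\int y^2\,dq\le|q|\max y^2\le\frac P4|q|\int y'^2.$$
Thus $|q|\ge4/P$, which is Lyapunov's inequality. Hence $n+1$ spikes in a unit interval require an input of total variation at least $4n^2$.

Let the history be $m_0$-bounded, and increase $m_0$ until $m_0\ge1+\frac12\sqrt{B+2Wm_0}$. By induction over time steps equal to the smallest delay, the spikes after time $0$ are also $m_0$-bounded. The whole solution is $2m_0$-bounded.

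### 1.2 Averaging

**Lemma.** *Let $\sigma_j$ be signed measures of total variation at most $C\varepsilon$ on each interval of length $\varepsilon$. Let $\chi$ have bounded variation, compact support and integral zero. Then $\|\chi_\varepsilon*\mathcal W\sigma\|_2\le C\rho$.*

*Proof.* We may restrict the $\sigma_j$ to a fixed bounded interval. For $\lambda\ge1$, the moving average of $\sigma_j$ over windows of length $\varepsilon/\lambda$ has supremum at most $C\lambda$ and $L^1$ norm at most $C$. By Plancherel's theorem, $\int_{|\xi|\le\lambda/\varepsilon}|\hat\sigma_j|^2\le C\lambda$. Summing over dyadic $\lambda$ gives

$$\int|\hat\sigma_j(\xi)|^2(1+\varepsilon|\xi|)^{-3/2}\,d\xi\le C.\tag{12}$$

Since $|\hat\chi(\lambda)|\le C\min(|\lambda|,|\lambda|^{-1})$, definition (3) gives
$$|\hat\chi(\varepsilon\xi)|\,\|M(\xi)\|\le C\rho\,(1+\varepsilon|\xi|)^{-3/4}.$$
Plancherel's theorem and (12) conclude the proof. ∎

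### 1.3 The phase of a neuron

We omit the index $i$. The function $\psi(t)=1_{t\ge0}-\int_{-\infty}^t\varphi$ has compact support and integral zero. Put $g=\psi_\varepsilon*u$. Then $g$ is bounded and $\varepsilon\dot g=u-\varphi_\varepsilon*u$. The Lemma, applied to $\psi$ and to $\varphi'$, gives
$$\|g\|_2+\|\varepsilon\dot I\|_2\le C\rho.$$

The variable $Y=X-g$ does not jump at arrivals, and it satisfies $\varepsilon\dot Y=(Y+g)^2+I$. For any Lipschitz function $\alpha(t)>0$, define a continuous phase by $Y=-\alpha\cot\pi\vartheta$. Substitution yields

$$\pi\varepsilon\dot\vartheta=\alpha+\frac{I-\alpha^2+g^2}{\alpha}\sin^2\pi\vartheta+\Big(\frac{\varepsilon\dot\alpha}{2\alpha}-g\Big)\sin2\pi\vartheta.\tag{13}$$

Spikes occur exactly when $\vartheta$ is an integer, and by (13) integers are crossed upwards only. Therefore

$$s=\varepsilon\dot\vartheta+\varepsilon\dot\beta,\qquad\beta=\lfloor\vartheta\rfloor-\vartheta,\qquad|\beta|\le1.\tag{14}$$

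### 1.4 Estimation of the residual

Take $\alpha^2=\max(I,\eta)$. Then $\pi\varepsilon\dot\vartheta=\alpha-v+r$, where
$$v=\frac{(\eta-I)_+}{\alpha}\sin^2\pi\vartheta\ge0,\qquad|r|\le\frac C\eta\big(|g|+\varepsilon|\dot I|\big).$$
If $I\ge\eta$, then $v=0$, and $e=\varepsilon\dot\vartheta-F(I)$ satisfies $\|e\|_1\le C\rho/\eta$.

In general, let $f=\min(1,(2-I/\eta)_+)$. This function equals $1$ where $v>0$, and $\alpha\le\sqrt{2\eta}$ where $f>0$. Since $s\ge0$, equation (14) gives
$$0\le\pi\int f\,ds=\int f(\alpha+r)-\int v+\pi\varepsilon\int f\,d\beta.$$
Integration by parts bounds the last term by $C\varepsilon+C\int\varepsilon|\dot I|/\eta$. Hence $\|v\|_1\le C(\sqrt\eta+\rho/\eta)$. Also $|\alpha-\pi F(I)|\le\sqrt\eta$. We may assume $\rho\le1$, and the choice $\eta=\rho^{2/3}$ gives $\|e\|_1\le C\rho^{1/3}$.

In both cases, $\mathcal E\le\|e\|_1+2\varepsilon$ by (14). On $[2,L-1]$ we also have
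$$I-J-\varphi_\varepsilon*\mathcal WF(I)=\varphi_\varepsilon*\mathcal We+(\varphi')_\varepsilon*\mathcal W\beta.$$
The first term has $L^1$ norm at most $W\|e\|_1$. The second is $O(\rho)$ by the Lemma. ∎

## Appendix 2. Locked solutions

### 2.1 Construction

Prescribe spikes at the times $\theta_i+(\varepsilon/\omega)\mathbb Z$. In units of $\varepsilon$, neuron $i$ then receives the same measure $q_i$ on each interspike interval $(0,1/\omega)$. Define

$$J_i=\min_{y\in H_0^1(0,1/\omega)}\frac{\int y'^2-\int y^2\,dq_i}{\int y^2}.\tag{15}$$

The minimizer can be taken positive in the interior, and it solves $-y''=(J_i+q_i)y$. Thus $X=-y'/y$ solves (2) and runs from $-\infty$ to $+\infty$ in exactly one period. The prescribed pattern is a solution.

Put $\xi=2\pi\omega/\varepsilon$ and $z_i=e^{-\mathrm i\xi\theta_i}$. The test function $\sin\pi\omega t$ in (15) gives

$$J_i+\omega\sum_jw_{ij}\le\pi^2\omega^2+\omega R_i,\qquad R_i=\sum_jw_{ij}\cos\xi(\theta_j+\tau_{ij}-\theta_i)=\operatorname{Re}\bar z_i(M(\xi)z)_i.\tag{16}$$

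In particular, $J_i\le\pi^2\omega^2+2W\omega$. Since $\max y^2\le\|y\|_{L^2}\|y'\|_{L^2}$, we also have $J_i\ge\min_{k\ge\pi\omega}(k^2-Wk)$. These inequalities give the stated bound on $|J_i|$.

### 2.2 Proof of Theorem 2

By convexity, there are vectors $a,b$ with entries of modulus one such that $\langle a,Mb\rangle=-N\gamma$. Select each index independently with probability $\frac14$. Set $z_i=a_i$ for selected indices and $z_i=b_i$ for the others. Since $M_{ii}=0$,
$$\mathbb E\,\frac1N\sum_{i\text{ selected}}R_i=\frac1{4N}\operatorname{Re}\big\langle a,M(\tfrac14a+\tfrac34b)\big\rangle\le-\frac\gamma8.$$
For some choice of phases, therefore, $\frac1N\sum_i(R_i)_-\ge\gamma/8$.

When $R_i<0$, inequality (16) and the concavity of the square root give
$$\omega-F\Big(J_i+\omega\sum_jw_{ij}\Big)\ge\min\Big(\omega,\frac{|R_i|}{2\pi^2}\Big).$$
As $|R_i|\le W$, the first assertion follows.

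If $\omega\ge W$ is an integer, then $\varphi_\varepsilon*s_j=\omega$ exactly. Hence $I_i=J_i+\omega\sum_jw_{ij}\ge(\pi^2-\pi-1)\omega^2\ge1$. Evaluating (4) at a multiple of $\varepsilon$ in $[L/2,L]$ gives the second assertion. ∎

For dense networks, write
$$\|M\|^4\le\operatorname{tr}(MM^*)^2=\sum_{i',j'}M_{i'j'}\sum_{i,j}\bar M_{ij'}M_{ij}\bar M_{i'j}.$$
The inner sum has modulus at most $(W/N)^2N\gamma$, so $\|M\|^4\le W^3\gamma$.

### 2.3 Proof of Theorem 4

Apply 2.1 with $\omega=1$. By symmetry, $J_i=J$ and $R_i=R$ do not depend on $i$. Represent $Z_i-Z_j$ by $r\in(-\frac12,\frac12]$. The pulse from $j$ arrives at phase $r/4$ if $r>0$, and at phase $(2n+\frac14)|r|$ modulo $1$ if $r<0$.

The terms with $r<0$ contribute $o(1)$ to $R$. To see this, approximate $T$ by a step function. The resulting geometric sums, divided by $N$, are $O(1/n)$ because $n\le N/4$. Hence
$$R\to\int_0^{1/2}T(r)\cos(\pi r/2)\,dr<0,$$
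and (16) gives the first assertion.

Now let $T$ be supported in $[r_1,\frac12)$ with $r_1>0$. Take $\Delta_0=r_1/16$ and $\varepsilon<r_1/4$. After the displacement, all pulses of one cycle still arrive within $\varepsilon/4$ after the receiving neuron's spike. Since $J<4\pi^2$ and the pulses are inhibitory, $X<0$ during this time.

On $X<0$, the flow of $X^2+J$ contracts distances. Postponing an inhibitory pulse therefore lowers the subsequent potential. Postponing the neuron's own spike does the same. The next spike time is thus a nondecreasing function of the previous spike time and of the arrival times. It also commutes with a common shift of these times, so it is displaced by at most $\varepsilon\Delta$.

In particular, it precedes the next volley, which was emitted before the current cycle began. Induction over spikes, in the order of their unperturbed times, completes the proof. ∎

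## Appendix 3. Random tissues

### 3.1 Proof of (7)

The row and column sums are controlled by Chernoff's bound.

We use the matrix Bernstein inequality [20]. For independent centred $N\times N$ matrices $Y_k$ with $\|Y_k\|\le R$ and $\|\sum\mathbb EY_kY_k^*\|,\|\sum\mathbb EY_k^*Y_k\|\le v$,
$$\mathbb P\Big(\Big\|\sum Y_k\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$
Given the positions, it applies to $S-S^0$ with $R=v=1/K$.

For $S^0$ we follow Rudelson's argument [21]. The noncommutative Khintchine inequality states that, for Hermitian $N\times N$ matrices $H_j$, independent random signs and $p\ge2+\log N$,
$$\Big(\mathbb E\Big\|\sum\pm H_j\Big\|^p\Big)^{1/p}\le C\sqrt p\,\Big\|\sum H_j^2\Big\|^{1/2}.$$
Let $v_1,\dots,v_N$ be independent vectors of squared length $1/N$ in a Hilbert space, and put $a=(\mathbb E\|\sum v_jv_j^*\|^p)^{1/p}$. Symmetrize, and apply the inequality in their span. This gives $a\le\|\sum\mathbb Ev_jv_j^*\|+C\sqrt{pa/N}$, so

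$$a\le2\Big\|\sum\mathbb Ev_jv_j^*\Big\|+Cp/N.\tag{17}$$

Let $S'=(e^{-\mathrm i\xi\tau(Z_i,Z_j')}/N)$, where the $Z_j'$ are an independent copy of the positions. Given the $Z_i$, apply (17) to the columns of $S'$. The sum of their second-moment matrices is the Gram matrix of the functions $f_i=N^{-1/2}e^{\mathrm i\xi\tau(Z_i,\cdot)}\in L^2(\mu)$, whose norm is $\|\sum f_if_i^*\|$. Since $\|\sum\mathbb Ef_if_i^*\|=\kappa(\xi)^2$, a second use of (17) gives
$$(\mathbb E\|S'\|^{2p})^{1/p}\le C(\kappa(\xi)^2+p/N).$$

The matrix $S^0$ is four times the average, over subsets $V$ of indices, of its blocks $V\times V^c$. Each block has the law of the same block of $S'$. Thus $S^0$ obeys the same moment bound.

Take $p=C\ell$. For each $\xi$, the bounds (7) then fail with probability at most $(N/\varepsilon)^{-6}$. We conclude by a union bound over a grid of spacing $1/N$, since both matrices are $2$-Lipschitz in $\xi$.

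### 3.2 Decay of $\kappa$

In $\mathbb R^d$, choose a smooth compactly supported $f$ equal to $1$ on $[0,1]$. It suffices to bound, uniformly in $q$, the Fourier transform of $f(|x|)e^{-\mathrm i\xi|x|}$:
$$\int_0^\infty\!\!\int_{S^{d-1}}f(r)\,r^{d-1}e^{-\mathrm ir(\xi+q\cdot n)}\,dn\,dr.$$
If $|q|\ge|\xi|/2$, the integral over the sphere is $O((r|q|)^{-(d-1)/2})$ [22, Ch. VIII]. If $|q|\le|\xi|/2$, repeated integration by parts in $r$ gives $O(|\xi|^{-d})$.

On a manifold, $\tau$ is smooth outside the diagonal and the cut locus, which form a closed null set. There $-\nabla_x\tau$ is the unit vector pointing towards $y$, so $\nabla_x\nabla_y\tau$ has rank $d-1\ge1$. Up to an arbitrarily small Hilbert–Schmidt error, the operator is thus a finite sum of operators with smooth amplitudes, on each of whose supports some $\partial_{x_k}\partial_{y_l}\tau$ does not vanish. By Hörmander's estimate in the variables $x_k,y_l$ [22, Ch. IX], each has norm $O(|\xi|^{-1/2})$. ∎

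### 3.3 Proof of Theorem 3

(a) By (8), $\|M(\xi)\|\le C\|S(\xi)\|$. Insert the Proposition into (3). The frequencies $|\xi|>N^2/\varepsilon$ contribute $O(N^{-1/2})$.

(b) Write $\omega_i=\omega(\cdot,Z_i)$, and let $U_i$ be the integral in (1) at $x=Z_i$. Use (13) with $\alpha_i=\pi\omega_i$, so that $\alpha_i^2=J_i+U_i$. The function $e_i=\varepsilon\dot\vartheta_i-\omega_i$ is bounded, and

$$|e_i|\le C\big(|\varphi_\varepsilon*u_i-U_i|+|g_i|+\varepsilon\big).\tag{18}$$

Set $e=0$ for $t\le0$. By (14) and the assumption on the history, $s=\omega+e+\varepsilon\dot\beta$ on $(-2,L]$, with $\beta$ bounded. For $0\le t\le L-\varepsilon$,

$$\varphi_\varepsilon*u-U=\varphi_\varepsilon*\mathcal We+\varphi_\varepsilon*\mathcal W(\varepsilon\dot\beta)+(\varphi_\varepsilon*\mathcal W\omega-\mathcal W\omega)+(\mathcal W\omega-U).\tag{19}$$

In $L^1$, the second term and $g$ are $O(\rho)$ by the Lemma. The third term is $O(\varepsilon)$, since $\omega$ has bounded variation in time.

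Given $Z_i$, Bernstein's inequality bounds the fourth term at each $(i,t)$ by $C\sqrt{\ell/K}$, except with probability $N^{-4}$. This term is bounded when the row sums are. By Fubini's theorem and Markov's inequality, its $L^1$ norm is at most $C\sqrt{\ell/K}$ with probability $1-O(N^{-2})$.

Now insert the weight $e^{-\lambda t}$ in the $L^1$ norm. The operator $\varphi_\varepsilon*\mathcal W$ then has norm at most
$$e^{\lambda\varepsilon}\max_j\sum_i|w_{ij}|e^{-\lambda\tau_{ij}}\le Ce^{\lambda\varepsilon}\Big(\sup_y\int e^{-\lambda\tau(x,y)}\mu(dx)+\sqrt{\ell/K}\Big),$$
again by Bernstein's inequality. Fix $\lambda$ large, and take $K/\ell$ large and $\varepsilon\le1/\lambda$. For larger $\varepsilon$ the assertion is trivial. The first term of (19) can then be absorbed into the left side of (18). The interval $[L-\varepsilon,L]$ contributes $O(\varepsilon)$. Hence $\|e\|_1\le C\delta$, which proves (b).

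(c) Choose the $b_j$ in (5) as independent random signs. Khintchine's inequality gives
$$\gamma\ge\frac cN\sum_i\Big(\sum_jw_{ij}^2\Big)^{1/2}.$$
With probability bounded below, a neuron lies near $x_0$ and has at least $cK$ inputs from near $y_0$. So $\mathbb E\gamma\ge cK^{-1/2}$.

Next, let $n=(x_0-y_0)/|x_0-y_0|$, and let $f_1,f_2$ be smooth nonnegative cutoffs near $x_0,y_0$. Take $a_i=f_1(Z_i)e^{-\mathrm i\xi n\cdot Z_i}$ and $b_j=f_2(Z_j)e^{-\mathrm i\xi n\cdot Z_j}$. Then
$$\mathbb E\gamma\ge\frac12\Big|\iint f_1(x)f_2(y)T(x,y)\,e^{-\mathrm i\xi(|x-y|-n\cdot(x-y))}\mu(dx)\mu(dy)\Big|.$$
In the $d-1$ components of $x-y$ orthogonal to $n$, the phase has a single nondegenerate critical point, with value zero. The amplitude has constant sign. Stationary phase gives the lower bound $c|\xi|^{-(d-1)/2}$. For $d=1$, the phase vanishes on the support. ∎

## Appendix 4. General neurons

### 4.1 Proof of Theorem 5 and of the Corollary

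By the Borel–Cantelli lemma, almost surely the bounds of the Proposition hold for large $N$, and the empirical measure of the positions converges to $\mu$. The rest of the argument is deterministic.

Since the solutions are $m$-bounded, $\nu\le m\,dt\otimes\Pi$. For $0<h\le1$, define the continuous function
$$U^h(t,\zeta)=\int T(t,\zeta,\zeta')\,(\varphi_h*\omega)(t-\tau,\zeta')\,\Pi(d\zeta').$$
Fix $\sigma>0$ and let $\chi=1_{[-\sigma,0)}$, so that $\chi_\varepsilon*u_i(t)$ is the synaptic charge received in $(t,t+\varepsilon\sigma]$. We claim that

$$\lim_{h\to0}\limsup_{N\to\infty}\big\|\chi_\varepsilon*u_i-\sigma U^h(\cdot,\zeta_i)\big\|_1=0.\tag{20}$$

Both terms are linear in $T$ and bounded by $C\sup|T|$. By the Stone–Weierstrass theorem, we may take $T=f(t)a(\zeta)b(\zeta')$. The factor $f(t)$ can be moved outside the convolution with an error $o(1)$.

For $\varepsilon\le h$, the multiplier $\hat\chi(\varepsilon\xi)-\sigma\hat\varphi(h\xi)$ is bounded by $C\min(h|\xi|,(1+\varepsilon|\xi|)^{-1})$. By the Proposition, its product with $\|S(\xi)\|$ is at most
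$$C(1+\varepsilon|\xi|)^{-3/4}\Big(\sqrt h+\sup_{|\xi'|\ge h^{-1/2}}\kappa(\xi')+\sqrt{\ell/K}\Big).$$
Apply (12) to the measures $b(\zeta_j)s_j$. This allows us to replace $\chi_\varepsilon$ by $\sigma\varphi_h$. The first bound in (7) similarly allows us to replace $S$ by $S^0$. Finally, by weak convergence and equicontinuity,
$$\frac1N\sum_jb(\zeta_j)(\varphi_h*s_j)(t-\tau(x,Z_j))$$
converges to the corresponding integral, uniformly in $(t,x)$. This proves (20).

Fix $\eta$, and take $\Lambda,\eta'$ from the definition of the gain function. Apply (20) to the positive and negative parts of $T$, for $\sigma$ in a fine grid of $[0,\Lambda]$. The corresponding charges are monotone in $\sigma$. Hence
$$|Q_i(t,\sigma)-\sigma(J+U^h)(t,\zeta_i)|\le\eta'\quad\text{for all }\sigma\le\Lambda,$$
outside a set of $(i,t)$ whose normalized measure vanishes as $N\to\infty$ and then $h\to0$.

Outside this set, the number of spikes in $(t,t+\varepsilon\Lambda]$, divided by $\Lambda$, is within $\eta$ of $F(J+U^h)$. On the set it is bounded. Integrate against a continuous test function of $(t,\zeta)$, and let $N\to\infty$, $h\to0$ and $\eta\to0$ in turn. Since $\varphi_h*\omega\to\omega$ in $L^1$, we obtain (1). ∎

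For the Corollary, choose $t_1\ge1$ after which the field solutions in question lie within $r/2$ of $\mathcal A$. For large $N$, all the network solutions in question lie within $r$ of $\mathcal A$ on $[t_1,2t_1]$. Otherwise, a subsequential limit would contradict Theorem 5. Restarting at $t_1,2t_1,\dots$ gives the bound for all later times. ∎

### 4.2 Examples

We use units of $\varepsilon$ and put $g=Q-I\sigma$, so that $|g|\le\eta'$.

For (2), apply (13) with the constant $\alpha^2=\max(I,\eta_1)$, where $\eta_1$ is small. This bounds the spike count above in all cases, and gives the matching lower bound if $I\ge\eta_1$. For $I<\eta_1$, the lower bound zero suffices.

Consider next $\dot X=f(X)+\text{input}$, with threshold $X_p$, reset $X_r$, and potentials bounded below. Let $f$ be $C^1$, with its minimum $f_0$ over $X\le X_p$ attained in $(X_r,X_p]$. Then $Y=X-g$ satisfies $\dot Y=f(Y)+I+O(\eta')$, with threshold and reset moved by $O(\eta')$.

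If $I+f_0\ge\eta_1$, the first spike comes within a bounded time. As $\eta'\to0$, the later intervals converge uniformly to $1/F(I)=\int_{X_r}^{X_p}dX/(f+I)$. If $I+f_0<\eta_1$, compare with $I=\eta_1-f_0$. The intervals are then arbitrarily long for small $\eta_1$, because $\int dX/(f-f_0)$ diverges.

For the last rule of Section 5.1, a constant synaptic input $u\ge0$ gives the recursion $P\mapsto\pi/\sqrt{J+uP}$ for the intervals. This is a contraction of ratio at most $\frac12$ in $\log P$. The intervals stay in a compact subset of $(0,\infty)$, and $g$ perturbs each step by $O(\eta')$. The fixed point defines the gain function.

## Appendix 5. Plasticity depending on spike timing

### 5.1 From weights to phases

Define $\vartheta_i$ and $e_i$ as in Appendix 3.3(b), and put
$$D(t)=\frac1N\sum_i\int_0^t|e_i|,\qquad H(t)=\frac1{N^2}\sum_{i\ne j}|T_{ij}(t)-T(t,Z_i,Z_j)|.$$
The weights are bounded, and they vary by $O(\varepsilon)$ over a time $\varepsilon$. Replacing $T_{ij}(t)$ by $T(t,Z_i,Z_j)$ thus changes $g$ and $\varphi_\varepsilon*u$ by at most $C(H(t)+\varepsilon)$ on average over $i$.

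After this replacement, use (18) and (19). The term $g$ and the second term of (19) tend to zero in $L^1$. Indeed, they are bounded by $C\sup|T|$, and for product kernels the Lemma applies with $\rho\to0$. The last two terms of (19) tend to zero by continuity. Absorbing the first term as before gives, uniformly in $t\le L$,

$$D(t)\le C\int_0^tH+o(1).\tag{21}$$

### 5.2 From phases to weights

Fix a synapse. Write $\vartheta,\omega,e$ for the quantities of neuron $i$ at time $t$, and $\vartheta',\omega',e'$ for those of neuron $j$ at time $t-\tau_{ij}$. Let $f$ be smooth with compact support and integral one. Up to an error $O(\varepsilon)$ in $T_{ij}$, the jumps may be replaced by the drift
$$G(t)=\sum_{\theta,\theta'}f\Big(\frac{\theta-t}\varepsilon\Big)\Gamma\Big(\frac{\theta-\theta'}\varepsilon\Big),$$
where the sum runs over the spikes $\theta$ of $i$ and the arrivals $\theta'$ from $j$.

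Let $\bar e(t)=\varepsilon+\varepsilon^{-1}\int_{t-C\varepsilon}^{t+C\varepsilon}(|e|+|e'|)$. Near $t$, both phases are linear up to $O(\bar e)$, and spikes are their integer crossings. Hence
$$G=\sum_{n,n'\in\mathbb Z}f\Big(\frac{n-\vartheta}\omega\Big)\Gamma\Big(\frac{n-\vartheta}\omega-\frac{n'-\vartheta'}{\omega'}\Big)+O(\bar e).$$
When $\bar e$ is not small, this holds because both sides are bounded. A jump of a phase at the initial time only adds $O(\varepsilon)$ after integration.

The double sum is smooth and periodic in $(\vartheta,\vartheta')$. Its mean is $\omega\omega'\int\Gamma$, the source term of (10). Its other Fourier coefficients $c_{kl}(t)$ decrease rapidly in $(k,l)$, together with their Lipschitz constants.

For $(k,l)\ne(0,0)$, put $\Theta=k\vartheta+l\vartheta'$ and $\Omega=k\omega+l\omega'$. Then
$$\Omega e^{2\pi\mathrm i\Theta}=\frac{\varepsilon}{2\pi\mathrm i}\,\partial_te^{2\pi\mathrm i\Theta}-(ke+le')e^{2\pi\mathrm i\Theta}.$$
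Fix $a>0$. With a Lipschitz cutoff, use this identity where $|\Omega|\ge a$ and integrate by parts. Use the trivial bound where $|\Omega|\le2a$. The contribution of this mode to $T_{ij}(t)$ is at most
$$C_{kl}\Big(\int_0^t\frac{a+|e|+|e'|}{a+|\Omega|}\,dt'+O_a(\varepsilon)\Big),\qquad\sum_{k,l}C_{kl}<\infty.$$

For the terms with $a$ and $|e|$, average first over $j$. For the term with $|e'|$, take $t'-\tau_{ij}$ as the time variable and average first over $i$. For fixed $a,k,l$, the averages of $1/(a+|\Omega|)$ converge uniformly to integrals against $\mu$. These integrals are at most $C\log(2+1/a)$, by (11) when $kl\ne0$, and by the positivity of $\omega$ otherwise. Therefore

$$H(t)\le C(a+D(t))\log(2+1/a)+o(1).\tag{22}$$

Let $\bar D=\limsup_ND$. Take the upper limit in (22), then choose $a=\bar D(t)$, or let $a\to0$ if $\bar D(t)=0$. With (21) and Fatou's lemma, this gives
$$\bar D(t)\le C\int_0^t\bar D\,\log(2+1/\bar D)\,dt'.$$
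Since $\int_0^1dx/(x\log(2+1/x))=\infty$, Osgood's lemma gives $\bar D=0$. Then $H\to0$ by (22), and the spike counts converge by (14). This proves Theorem 6. ∎

### 5.3 Equal frequencies

Let all neurons fire at the times $\varepsilon\mathbb Z$. The plasticity rule then has the periodic solution
$$T_{ij}=T^0(Z_i,Z_j)+\sum_n\Gamma(n-\tau_{ij}/\varepsilon)+O(\varepsilon).$$
Each neuron receives the same pulses in every period, so the currents (15) make this an exact solution of the network.

By the Proposition, $\frac1N\sum_je^{2\pi\mathrm ik\tau_{ij}/\varepsilon}\to0$ in mean over $i$ for each integer $k\ne0$. The same holds with the factor $T^0(Z_i,Z_j)$ inserted. Expanding the weights in Fourier series, we find that the quantities in (16) satisfy
$$R_i\to\int\Gamma(\sigma)\cos2\pi\sigma\,d\sigma\quad\text{in mean over }i.$$
If this integral is negative, (16) gives $F(J_i+\frac1N\sum_jT_{ij})\le1-c$ for all but $o(N)$ neurons, although every neuron has frequency $1$.

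## References

1. P. Gosselin, A. Lotz, M. Wambst, *Statistical field theory and networks of spiking neurons*, arXiv:2009.14744.
2. P. C. Bressloff, *Spatiotemporal dynamics of continuum neural fields*, J. Phys. A 45 (2012).
3. B. Ermentrout, *Reduction of conductance-based models with slow synapses to neural nets*, Neural Comput. 6 (1994).
4. J. Chevallier, A. Duarte, E. Löcherbach, G. Ost, *Mean field limits for nonlinear spatially extended Hawkes processes with exponential memory kernels*, Stochastic Process. Appl. 129 (2019).
5. J. Touboul, *Propagation of chaos in neural fields*, arXiv:1108.2414.
6. P.-E. Jabin, V. Schmutz, D. Zhou, *Dense networks of integrate-and-fire neurons: spatially-extended mean-field limit of the empirical measure*, arXiv:2409.06325.
7. D. Avitabile, J. MacLaurin, *McKean–Vlasov equations for large networks of neurons with adaptive asymmetric edges*, arXiv:2606.21394.
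8. C. R. Laing, *Derivation of a neural field model from a network of theta neurons*, Phys. Rev. E 90 (2014).
9. E. Montbrió, D. Pazó, A. Roxin, *Macroscopic description for networks of spiking neurons*, Phys. Rev. X 5 (2015).
10. O. E. Omel'chenko, C. R. Laing, *Dynamic solutions of next generation neural field models with delays*, arXiv:2604.22113.
11. M. J. Cáceres, J. A. Cañizo, A. Ramos-Lora, *Sequence of pseudo-equilibria describes the long-time behaviour of the NNLIF model with large delay*, arXiv:2403.00971.
12. C. Rieutord, D. Salort, *Asymptotic dynamics of inhibitory networks for the NNLIF model in the large-delay limit*, arXiv:2606.17611.
13. M. Biggio, M. Storace, M. Mattia, *Equivalence between synaptic current dynamics and heterogeneous propagation delays in spiking neuron networks*, arXiv:1704.02780.
14. W. Gerstner, J. L. van Hemmen, J. D. Cowan, *What matters in neuronal locking?*, Neural Comput. 8 (1996).
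15. E. M. Izhikevich, *Polychronization: computation with spikes*, Neural Comput. 18 (2006).
16. R. C. Budzinski et al., *Analytical prediction of specific spatiotemporal patterns in nonlinear oscillator networks with distance-dependent time delays*, Phys. Rev. Research 5 (2023).
17. F. Golse, P.-L. Lions, B. Perthame, R. Sentis, *Regularity of the moments of the solution of a transport equation*, J. Funct. Anal. 76 (1988).
18. A. M. Savchuk, A. A. Shkalikov, *Sturm–Liouville operators with singular potentials*, Math. Notes 66 (1999).
19. R. Kempter, W. Gerstner, J. L. van Hemmen, *Hebbian learning and spiking neurons*, Phys. Rev. E 59 (1999).
20. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
21. M. Rudelson, *Random vectors in the isotropic position*, J. Funct. Anal. 164 (1999).
22. E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
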